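# Root Causal Inference from Poisson Counts with Unspecified Errors: A Three-Gene Cascade Rules Out Every Polynomial Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Root causal contributions rank the genes that initiate a patient's disease. The RCI-NB algorithm computes them from single cell counts, but it assumes gamma distributed error terms. We study the same model when the errors may follow any distributions on a fixed bounded interval. For every fixed, known graph and set of weights, we determine whether a polynomial minimax rate is possible. If no direct cause of the diagnosis has a grandparent, then $n$ cells give error $O(n^{-1/2})$. Otherwise, every estimator has worst-case error at least $n^{-C/\log\log\log n}$, and an explicit estimator achieves $n^{-c/\log\log n}$. The lower bound already holds in a chain of three genes whose weights and total contribution can be estimated at rate $n^{-1/2}$.

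## 1 Introduction

A root cause of disease is a perturbation that sets off the events leading to a diagnosis. Strobl [12] represents such perturbations by the error terms of a structural equation model and scores each gene by an expected Shapley value. His RCI-NB algorithm estimates these scores from single cell RNA sequencing data, where Poisson noise corrupts every expression level.

The noise hides the error values of individual cells. RCI-NB therefore fits a gamma distribution to each error and simulates from the fit. One would like to remove this assumption while keeping a parametric, or at least polynomial, rate. This looks plausible, because Poisson noise can be corrected exactly for the exponential link that the model uses.

> We establish how far the assumption can be removed, for bounded errors and a fixed number of genes:
>
> 1. We estimate all weights at rate $n^{-1/2}$, given a causal order, bounded weights and error variances bounded away from zero.
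> 2. Given the graph and weights, we estimate the contributions at rate $n^{-1/2}$ when no parent of the diagnosis has a grandparent.
> 3. For every other graph and every choice of its nonzero weights, we prove that no estimator attains a polynomial rate uniformly over the error distributions.
> 4. In those graphs, the minimax number of cells needed for error $\varepsilon$ lies between $\varepsilon^{-c\log\log\log(1/\varepsilon)}$ and $\varepsilon^{-C\log\log(1/\varepsilon)}$.

Assigning responsibility within a gene network can thus be superpolynomially harder than estimating its weights.

## 2 Background

### 2.1 Structural Equations

We use the model of [12] for one patient. A directed acyclic graph on $p$ genes has weights $\beta_{ji}$, nonzero exactly when $j\to i$. The expression levels satisfy

$$Z_i=E_i\exp\Big(\sum_j\beta_{ji}Z_j\Big),\tag{1}$$

with independent errors $E_i$. Each cell has a sequencing efficiency $\tau$, independent of $E$. Given $(Z,\tau)$, the counts and the diagnosis are independent, with

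$$X_i\sim\mathrm{Pois}(\tau Z_i),\qquad D\sim\mathrm{Bernoulli}\big(\sigma(\gamma+w\cdot Z)\big),\qquad \sigma(t)=\frac1{1+e^{-t}}.$$

Gene $i$ is a parent of $D$ when $w_i\ne0$. We observe $(X,D,\tau)$ in $n$ independent cells.

Write the log odds as $f(E)=\gamma+w\cdot Z(E)$, and let $v_W=\mathbb E(f(E)\mid E_W)$. The Shapley value [5] and the *root causal contribution* [12, Definition 1] of gene $i$ are

$$S_i=\frac1p\sum_{W\not\ni i}\binom{p-1}{|W|}^{-1}\big(v_{W\cup\{i\}}-v_W\big),\qquad \Upsilon_i=\mathbb E(S_i\mid D=1).$$

### 2.2 Related Work

One line of work attributes outcomes to error terms or mechanisms when the variables are observed exactly [2, 13]. It includes asymptotically normal estimators of Shapley attributions [8]. The difficulty studied here does not arise with exact measurements.

A second line corrects for measurement error. Corrected estimating equations go back to Stefanski [11] and Nakamura [6]. Stefanski also observed that the complex poles of the logistic function obstruct exact correction for Gaussian noise. Later methods recover latent graphs from noisy counts [10, 15], but they do not target root causal contributions. RCI-NB does, with gamma errors and an oracle guarantee.

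A third line studies mixing distributions and their functionals [9]. We borrow polynomial approximation and moment matching from [3, 4, 14]. Polyanskiy and Wu [7] use complex analysis to bound the risk for linear functionals over convex classes. Ali [1] recently applied polynomial and two-point methods to a latent proportion in bivariate Poisson mixtures.

These arguments do not give our lower bound. A perturbation must preserve the independence of the errors, and each error is measured again through its descendants. In particular, matching moments does not by itself hide a perturbation from $D$. Our construction controls the perturbation at every pole of the logistic function while keeping the errors independent.

## 3 Nonparametric Error Model

Fix $M>0$, and let $\mathcal P$ contain all product distributions of $E$ on $[0,M]^p$. The efficiency has a fixed distribution on a known compact subset of $(0,\infty)$. Then $Z$ is bounded, and $\mathbb P(D=1\mid Z)$ is bounded away from zero and one.

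For known weights $\theta=(\beta,\gamma,w)$, the minimax risk is

$$R_n=\inf_{\widehat\Upsilon}\ \sup_{P\in\mathcal P}\ \mathbb E\max_i|\widehat\Upsilon_i-\Upsilon_i|.$$

A lower bound on $R_n$ also applies when the weights are unknown or the error class is larger.

**Definition 1.** The *depth* $L$ is the largest number of edges in a directed path of genes that ends at a parent of $D$. We set $L=0$ if $D$ has no parents.

The chain $1\to2\to3\to D$ has depth two. We write $\log^{(k)}$ and $\exp^{(k)}$ for $k$-fold iterates, with $\log^{(0)}t=t$. Positive constants $c$ and $C$ may change between lines. They depend on the fixed model quantities, but not on $n$ or $P$.

## 4 Corrected Moment Estimation

### 4.1 Parameter Estimation

Let $(X)_m=X(X-1)\cdots(X-m+1)$. A Poisson variable with mean $\lambda$ satisfies $\mathbb E(X)_m=\lambda^m$ and

$$\mathbb E(X)_m^2=\sum_{j=0}^m\binom mj^2j!\,\lambda^{2m-j}\le m!\,(1+\lambda)^{2m}.$$

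For a multi-index $\alpha$, the statistic $U_\alpha=\prod_i(X_i)_{\alpha_i}/\tau^{\alpha_i}$ therefore obeys

$$\mathbb E(U_\alpha\mid Z,D)=Z^\alpha,\qquad (\mathbb EU_\alpha^2)^{1/2}\le C^{|\alpha|}\sqrt{|\alpha|!}.\tag{2}$$

Let $Y$ collect the expression levels that precede gene $i$ in a causal order. The weights into gene $i$ and into $D$ are the respective roots of

$$\psi_i(b)=\mathbb E\big[Z_ie^{-b\cdot Y}(Y-\mathbb EY)\big],\qquad \psi_D(b)=\mathbb E\big[De^{-b\cdot Z}\big(Z-\mathbb E(Z\mid D=0)\big)\big].$$

We can estimate both functions using (2), without modeling the errors.

**Proposition 1.** (Weights) *Suppose a causal order is known, the entries of $\theta$ lie in a known bounded interval, and all error variances exceed a known positive constant. Then an estimator satisfies $\mathbb E\|\widehat\theta-\theta\|\le Cn^{-1/2}$ uniformly over these models.*

The Appendix contains this proof and the other long proofs.

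### 4.2 Root Causal Contributions

Equation (1) can be inverted as $E_i(z)=z_i\exp(-\sum_j\beta_{ji}z_j)$. Let $F_W(z,z')$ be the log odds obtained by taking the errors in $W$ from $z$ and the other errors from $z'$. If $Z'$ belongs to an independent cell, then

$$\mathbb E(Dv_W)=\mathbb E\big[D\,F_W(Z,Z')\big].\tag{3}$$

Each $\Upsilon_i$ is a linear combination of these quantities divided by $\mathbb P(D=1)$. With exact measurements, sample averages would give rate $n^{-1/2}$ in every graph.

With counts, we truncate the Taylor series of $F_W$ and correct each monomial by (2). The depth controls how quickly the series converges.

**Theorem 1.** (Upper bounds) *For all large $n$,*

$$R_n\le Cn^{-1/2}\quad\text{if }L\le1,\qquad R_n\le\exp\Big(-c\,\frac{\log n\cdot\log^{(L+1)}n}{\log\log n}\Big)\quad\text{if }L\ge2.$$

*Under the assumptions of Proposition 1, the same bounds are attainable with unknown weights, provided the graph and the parents of $D$ are known.*

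## 5 Limits of Root Causal Inference

### 5.1 Indistinguishable Models

We first outline the construction for $1\to2\to3\to D$. It has three parts.

1. We place $E_1$ and $\log E_2$ on compatible lattices with indices $j$ and $k$. Then $Z_2$ depends only on $j+k$.
2. We perturb the distribution of $E_3$ so that the disease probability changes in proportion to $(-1)^{j+k}$, up to negligible error. A contour integral gives a perturbation that retains this pattern jointly with the count $X_3$.
3. The sign pattern factors across the first two errors. On $E_2$ it extrapolates to the value zero, and on $E_1$ it takes a finite difference of high order.

At $E_2=0$, the count probabilities grow only exponentially as functions of a complex value of $E_1$. The finite difference nearly annihilates them. The term $v_{\{1\}}$ instead uses a fresh draw of $E_2$. It grows doubly exponentially and leaves a much larger finite difference.

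**Theorem 2.** (Lower bound) *Suppose the graph contains $1\to2\to3$ and $w_3\ne0$. Fix $i\in\{1,2,3\}$. For all large $n$, two members of $\mathcal P$ differ only in the distribution of $E_3$ and have the following properties:*

1. *Their distributions of $(X,D,\tau)$ are within $n^{-2}$ in total variation.*
2. *Their values of $\Upsilon_i$ differ by at least $\exp(-C\log n/\log\log\log n)$.*

*If the whole graph is $1\to2\to3\to D$, then the errors can also be confined to any fixed interval $[M_0,M]$ with $0<M_0<M$, with variances bounded below independently of $n$.*

The constructed distributions are discrete. Spreading each atom over a short enough interval changes the observed distributions and contributions arbitrarily little. The lower bound therefore also holds for positive errors with smooth densities, provided no uniform bound is imposed on those densities.

### 5.2 Classification of Graphs

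The two theorems cover every graph.

**Corollary 1.** (Dichotomy) *If $L\le1$, then $R_n=O(n^{-1/2})$. If $L\ge2$, then for all large $n$,*

$$n^{-C/\log\log\log n}\ \le\ R_n\ \le\ n^{-c/\log\log n}.$$

*Proof.* Theorem 1 gives the upper bounds. If $L\ge2$, apply Theorem 2 to the last three genes of a path that attains the depth. Let $\Delta$ be the difference between the two contributions. The two distributions of $n$ cells are within $1/n$ in total variation. The errors of any estimate against the two targets sum to at least $\Delta$, so its two risks sum to at least $\Delta(1-1/n)$. ∎

Inverting these bounds gives the sample sizes in the Introduction. The lower bound persists if the distributions of all errors except $E_3$ are revealed.

In the three-gene chain, the hard models satisfy the assumptions of Proposition 1. Moreover,

$$\Upsilon_1+\Upsilon_2+\Upsilon_3=w\cdot\big(\mathbb E(Z\mid D=1)-\mathbb EZ\big),$$

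which sample means of $X/\tau$ estimate at rate $n^{-1/2}$. The weights and the total contribution thus have parametric rates, while none of the three individual contributions has a polynomial minimax rate.

## 6 Conclusion

Replacing gamma errors with arbitrary bounded errors preserves a polynomial minimax rate exactly when no parent of the diagnosis has a grandparent. In deeper graphs, any extension of RCI-NB with a uniform polynomial guarantee must restrict the errors further, even if it knows every weight.

Our two bounds for deep graphs are both $n^{-o(1)}$, but their exponents do not match. The exact rate remains open. The lower bound is also asymptotic and uses distributions that vary with $n$. It does not exclude faster rates under uniform smoothness assumptions.

## Appendix

### A.1 Proposition 1

*Proof.* In causal order, each $Z_j$ has conditional variance at least $c$ given its predecessors. The determinant of $\mathrm{Cov}(Z)$ is the product of the residual variances from successive linear regressions, so it is bounded below. Since $Z$ is bounded, $\mathrm{Cov}(Z)\succeq cI$. The same holds given $D=0$, because that conditional distribution has a density bounded below relative to the distribution of $Z$. Also, $\mathbb EE_i\ge\mathrm{Var}(E_i)/M\ge c$.

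Independence and the identity $\sigma(t)=e^t(1-\sigma(t))$ give

$$\psi_i(b)=\mathbb E(E_i)\,\mathrm{Cov}\big(e^{(\beta_{\cdot i}-b)\cdot Y},Y\big),\qquad \psi_D(b)=e^\gamma\,\mathbb P(D=0)\,\mathrm{Cov}\big(e^{(w-b)\cdot Z},Z\mid D=0\big).$$

For bounded $d$, we have $\mathrm{Cov}(e^{d\cdot Y},d\cdot Y)\ge c\,\mathrm{Var}(d\cdot Y)\ge c\|d\|^2$, and similarly given $D=0$. Each function $\psi$ therefore satisfies $\|\psi(b)\|\ge c\|b-b_0\|$ on the parameter box, where $b_0$ is the true weight vector.

Form $\widehat\psi$ by expanding the exponential and replacing moments with sample means of $U_\alpha$ or $DU_\alpha$. Clip the estimates of $\mathbb EY$, $\mathbb P(D=0)$ and $\mathbb E(Z\mid D=0)$ to their known ranges. By (2),

$$\mathbb E\sup_b\|\widehat\psi(b)-\psi(b)\|\le Cn^{-1/2}\sum_{m\ge0}\frac{C^m\sqrt{(m+2)!}}{m!}\le Cn^{-1/2}.$$

A minimizer $\widehat b$ of $\|\widehat\psi\|$ over the box has $\|\psi(\widehat b)\|\le2\sup_b\|\widehat\psi-\psi\|$. This proves the claim for $\beta$ and $w$.

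Finally, $e^\gamma=\mathbb E(De^{-w\cdot Z})/\mathbb P(D=0)$. The same uniform estimate, evaluated at $\widehat w$ and clipped to the known range of $e^\gamma$, proves the claim for $\gamma$. ∎

### A.2 Theorem 1

*Proof.* Put $L'=\max(L,1)$. The function $F_W$ is entire on $\mathbb C^{2p}$. On the polydisc of radius $r\ge1$, each recovered error has modulus at most $e^{Cr}$. A gene without parents has modulus at most $r$.

Induction in (1) bounds a gene whose longest incoming path has $\ell\ge1$ edges by $\exp^{(\ell)}(Cr)$. Hence $|F_W|\le\exp^{(L')}(Cr)$.

Let $A_m$ be the sum of the absolute Taylor coefficients of total degree $m$. Cauchy's estimate gives $A_m\le(m+1)^{2p}r^{-m}\exp^{(L')}(Cr)$. Taking $r=\log^{(L'-1)}(m)/C$ yields

$$A_m\le\big(C/\log^{(L'-1)}m\big)^m\quad\text{for all large }m.$$

Split the cells into disjoint pairs. In (3), truncate $F_W$ at degree $k$, replace each monomial by the product of its corrections (2) from the two cells, and average over pairs. The expected absolute error is at most

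$$\sum_{m>k}A_mC^m+Cn^{-1/2}\sum_{m\le k}A_mC^m\sqrt{m!}.\tag{4}$$

If $L'=1$, the second series converges, and $k=n$ makes (4) at most $Cn^{-1/2}$.

If $L\ge2$, take $k=\lfloor\log n/(2\log\log n)\rfloor$. Then $k!\le n^{1/2}$, so the second term is at most $n^{-1/4+o(1)}$. The first is at most $\exp(-(1-o(1))k\log^{(L)}k)$, and $\log^{(L)}k\sim\log^{(L+1)}n$.

Combine these estimates with the Shapley weights. Divide by the sample mean of $D$, clipped to the known range of $\mathbb P(D=1)$. This proves both bounds.

For unknown weights, apply Proposition 1 to half of the cells and set the entries outside the graph to zero. Use the other half as above. All bounds are uniform over the parameter box. On bounded real arguments, $F_W$ is Lipschitz in $\theta$, so the added error is $O(n^{-1/2})$. ∎

### A.3 Theorem 2

**Conventions.** Set

$$N=\Big\lceil\frac{3\log n}{\log\log n}\Big\rceil,\qquad K=\Big\lceil\frac{6\log n}{\log\log\log n}\Big\rceil,\qquad \rho=\sqrt{\log\log n}.$$

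Call a quantity *negligible* if its modulus is uniformly at most $n^{-3+o(1)}$. Both $(C/N)^N$ and $\rho^{-K}$ are negligible. We also have

$$C^K=n^{o(1)},\qquad e^{CN\rho}=n^{o(1)},\qquad N\log\log N=o(K).$$

Call an entire function *tame* if $|\phi(\xi)|\le Ce^{C|\xi|}$. By Cauchy's estimate on the circle of radius $N$, its Taylor polynomial of degree $N-1$ at zero approximates it on $[0,M]$ with error at most $(C/N)^N$.

For integers $0\le t\le J$ with $J\ge1$, we will use

$$\prod_{0\le r\le J,\ r\ne t}\frac{|t-r|}{J}=\frac{t!\,(J-t)!}{J^J}\ge(2e)^{-J}.\tag{5}$$

The same bound holds for every subproduct. We write $\nu(\phi)=\int\phi\,d\nu$, use $\|\nu\|$ for total absolute mass, and use $\delta_x$ for a point mass.

**Reduction.** Set all errors other than $E_1,E_2,E_3$ to zero. The other genes then have zero expression and are null players, so $S_i$ is the Shapley value of a three-player game.

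Write $(E_1,E_2,E_3)=(x,s,u)$ and define

$$y=se^{\beta_{12}x},\qquad T=e^{\beta_{13}x+\beta_{23}y},\qquad a=\gamma+w_1x+w_2y,\qquad b=w_3T.$$

Then $(Z_1,Z_2,Z_3)=(x,y,Tu)$ and $f=a+bu$. As a function of $u$, $\sigma(f)$ has a pole at

$$\zeta(x,s)=(\mathrm i\pi-a)/b.$$

If no $M_0$ is prescribed, take $M_0=M/2$. Both distributions of $E_3$ will have mean $\bar u=(M_0+M)/2$.

Let $(q_1,q_2)$ be the coefficients of $v_{\{1\}}$ and $v_{\{1,3\}}$ in $S_i$. They are $(\frac13,\frac16)$, $(-\frac16,-\frac13)$ and $(-\frac16,\frac16)$ for $i=1,2,3$. Given a distribution $P_2$ of $E_2$, define

$$g(x)=q(x)\int\exp\big(\beta_{23}se^{\beta_{12}x}\big)\,dP_2(s),\qquad q(x)=q_1w_3\bar u\,e^{\beta_{13}x}+q_2(\mathrm i\pi-\gamma-w_1x).\tag{6}$$

The first lemma will supply a large divided difference of $g$.

**Lemma 1.** *Let $g$ be entire, with $\mathcal M(r)=\max_{|\xi|\le r}|g(\xi)|$. Suppose that, for positive constants $c_0,C_0,\lambda,r_0$,*

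$$\exp(c_0e^{\lambda r})\le\mathcal M(r)\le\exp(C_0e^{\lambda r})\quad\text{for }r\ge r_0.$$

*There are integers $B,N_0$, depending only on these constants and $M$, with the following property. For $N\ge N_0$ and distinct $x_0,\dots,x_{BN}\in[0,M]$, some $m\in[N,BN]$ satisfies*

$$|g[x_0,\dots,x_m]|\ge(\log N)^{-2BN}.$$

*Proof.* Write $d_m=g[x_0,\dots,x_m]$ and $\omega_m(z)=\prod_{j<m}(z-x_j)$. Hermite's interpolation formulas state that

$$d_m=\frac1{2\pi\mathrm i}\oint\frac{g(\xi)\,d\xi}{\omega_{m+1}(\xi)},\qquad g(z)-\sum_{m\le BN}d_m\omega_m(z)=\frac1{2\pi\mathrm i}\oint\frac{\omega_{BN+1}(z)\,g(\xi)\,d\xi}{\omega_{BN+1}(\xi)(\xi-z)}.$$

The first contour encloses the nodes, and the second also encloses $z$.

Choose $\Delta>0$ with $C_0e^{-\lambda\Delta}\le c_0/4$. Put $B_1=8(\Delta+2M)/c_0$ and define $r$ by $re^{\lambda r}=B_1N$. Then $r\to\infty$ and $r=O(\log N)$. Choose $|z|\le r$ with $|g(z)|=\mathcal M(r)$.

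Use the first formula on the circle of radius $r-\Delta$. For $m<N$ and large $N$, it gives

$$|d_m\omega_m(z)|\le2\mathcal M(r-\Delta)\Big(\frac{r+M}{r-\Delta-M}\Big)^m\le2\exp\Big(\frac{c_0}4e^{\lambda r}+\frac{2N(\Delta+2M)}r\Big)=2\exp\Big(\frac{c_0}2e^{\lambda r}\Big).$$

Use the second formula on the circle of radius $r'=r+2M+1$. The remainder has modulus at most

$$r'\mathcal M(r')\Big(\frac{r+M}{r+M+1}\Big)^{BN}\le r'\exp\Big(\big(C_0B_1e^{\lambda(2M+1)}-B/2\big)\frac Nr\Big).$$

This is at most $r'$ for a large enough constant $B$.

Now $|g(z)|\ge\exp(c_0e^{\lambda r})$ and $e^{\lambda r}\ge cN/\log N$. Hence $\sum_{m=N}^{BN}|d_m\omega_m(z)|\ge1$ for large $N$. One of these terms has

$$|d_m|\ge(BN)^{-1}(r+M)^{-BN}\ge(\log N)^{-2BN}.\qquad∎$$

We next construct the two upstream distributions.

**Lemma 2.** *For large $n$, there are finitely supported distributions $P_1,P_2$ on $[0,M]$ and a partition of the support of $P_1\otimes P_2$ into at most $CN$ classes, with labels $\chi_t\in\{0,\pm1\}$, such that:*

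*(a) All points in class $t$ give the same function $f_t(u)=a_t+b_tu$. With $\zeta_t=(\mathrm i\pi-a_t)/b_t$ and $Q_t=\prod_{r\ne t}(1+e^{-f_r})$, we have $|Q_t(\zeta_t)|\ge C^{-N}$ whenever $\chi_t\ne0$.*

*(b) Multiplying $P_1\otimes P_2$ by the labels gives a product $\nu_1\otimes\nu_2$ with $\|\nu_1\|,\|\nu_2\|\le1$. For some $\kappa\in[C^{-N},1]$, every polynomial $\phi$ of degree below $N$ satisfies $\nu_1(\phi)=0$ and $\nu_2(\phi)=\kappa\phi(0)$.*

*(c) The function in (6) satisfies $|\nu_1(g)|\ge\exp(-CN\log\log N)$.*

*If $w_1=\beta_{13}=0$, both distributions lie on $[M_0,M]$ and have variance at least $c$.*

*Proof.* Call $w_1=\beta_{13}=0$ Case A, and call its complement Case B. Take the base point $(x_0,s_0)=(\bar u,\bar u)$ in Case A and $(\bar u,0)$ in Case B.

Fix a rectangular neighborhood $O$ of this point in $[0,M]^2$, so small that

$$|b(x,s)|\,|\zeta(x',s')-\zeta(x,s)|\le1\quad\text{for all }(x,s),(x',s')\in O.\tag{7}$$

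In Case A, require $O\subseteq[M_0,M]^2$ and put $s_*=M_0$. In Case B, fix $s_*>0$ with $(x_0,s_*)\in O$.

*Growth.* We check the hypothesis of Lemma 1 with $\lambda=|\beta_{12}|$, uniformly over all $P_2$ that give $[s_*,M]$ mass at least $1/2$. The upper bound is immediate from (6).

For the lower bound, choose $x$ with $\beta_{12}x=\lambda r-\pi+\mathrm i\vartheta$, where $\vartheta\in\{0,\pi\}$ makes $\beta_{23}e^{\beta_{12}x}$ positive. For large $r$, we have $|x|\le r$. The integral in (6) is at least $\frac12\exp(s_*|\beta_{23}|e^{\lambda r-\pi})$.

It remains to see that $|q(x)|\ge c$ for large $r$. The exponential term of $q$ either grows exponentially, tends to zero, or is a real constant. In the first situation it dominates. In the other two, the linear term dominates if $w_1\ne0$, and $\operatorname{Im}q(x)\to q_2\pi$ if $w_1=0$.

Lemma 1 thus gives a constant $B$ that does not depend on $P_2$.

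*The distributions.* Put $H=2(B+1)N$, $h=\eta/N$ and $x_j=x_0+jh/\beta_{12}$ for $0\le j\le H$. The constant $\eta>0$ is small enough that all support points below lie in $O$.

In Case A, set $s_k=s_0e^{kh}$ for $0\le k\le H$. The Lagrange weights for extrapolating from $s_0,\dots,s_N$ to zero are

$$\ell_k=\prod_{0\le r\le N,\ r\ne k}\frac{s_r}{s_r-s_k}.$$

They have signs $(-1)^k$ and sum to one. By (5), $\Lambda=\sum_k|\ell_k|$ lies in $[1,C^N]$. Define

$$P_2=\frac1{2\Lambda}\sum_{k=0}^N|\ell_k|\delta_{s_k}+\frac12\delta_{s_H},\qquad \nu_2=\frac1{2\Lambda}\sum_{k=0}^N\ell_k\delta_{s_k},\qquad\kappa=\frac1{2\Lambda}.$$

In Case B, define $P_2=\frac12(\delta_0+\delta_{s_*})$, $\nu_2=\frac12\delta_0$ and $\kappa=\frac12$.

This fixes $g$ in either case. Take $m$ from Lemma 1, and set

$$P_1=2^{-m-1}\sum_{j=0}^m\binom mj\delta_{x_j}+\frac12\delta_{x_H},\qquad \nu_1=2^{-m-1}\sum_{j=0}^m(-1)^j\binom mj\delta_{x_j}.$$

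The measure $\nu_1$ annihilates polynomials of degree below $m$, and

$$|\nu_1(g)|=2^{-m-1}m!\,(h/\lambda)^m\,|g[x_0,\dots,x_m]|.$$

Since $N\le m\le BN$ and $m!\,h^m\ge(\eta/e)^m$, this proves (c).

In Case A, each distribution has half its mass at index $H$ and half at indices at most $H/2$. These parts are a constant distance apart, which proves the variance claim.

*The classes.* In Case A, $f$ depends on $(x_j,s_k)$ only through $y=s_0e^{\beta_{12}x_0}e^{(j+k)h}$. Group the points by $t=j+k$. Set $\chi_t=(-1)^t$ for $t\le m+N$ and $\chi_t=0$ otherwise. Every point involving index $H$ receives label zero.

In Case B, use singleton classes. Give $(x_j,0)$ the label $(-1)^j$ for $j\le m$, and give all other points label zero. Property (b) now holds in both cases.

*Separation of the poles.* We have $|1-e^{-\xi}|\ge|\xi|/4$ for $|\xi|\le1$. By (7),

$$|1+e^{-f_r(\zeta_t)}|=|1-e^{-b_r(\zeta_t-\zeta_r)}|\ge c|\zeta_t-\zeta_r|.$$

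In Case A, $\operatorname{Im}\zeta=\pi e^{-\beta_{23}y}/w_3$, so $|\zeta_t-\zeta_r|\ge c|t-r|/N$.

In Case B, $|\zeta(x_j,0)-\zeta(x_k,0)|\ge c|j-k|/N$. This follows from imaginary parts if $\beta_{13}\ne0$. Otherwise $w_1\ne0$, and it follows from real parts. The values $\zeta(x_0,0)$ and $\zeta(x_0,s_*)$ also have different imaginary parts. For small enough $\eta$, we therefore have $|\zeta(x_j,0)-\zeta(x_k,s_*)|\ge c$ for all $j,k$.

Multiplying these bounds and using (5) with $J=2H$ proves (a). ∎

Let $u_0,\dots,u_K$ be equally spaced from $M_0$ to $M$. The last lemma builds the perturbation of $E_3$ on these nodes.

**Lemma 3.** *For large $n$, there is a complex measure $\mu$ on the nodes with $\|\mu\|\le C^K$ and $\mu(1)=\mu(u)=0$. For every entire $\phi$ and every class $t$, it satisfies*

$$|\mu(\phi)|+\big|\mu\big(\sigma(f_t)\phi\big)-\chi_t\phi(\zeta_t)\big|\le n^{-3+o(1)}\max_{|u|=\rho}|\phi(u)|.\tag{8}$$

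*Proof.* Let $Q=\prod_t(1+e^{-f_t})$ and $\omega(u)=\prod_{l=0}^K(u-u_l)$. Define

$$\Theta(u)=-\sum_{r:\,\chi_r\ne0}\chi_r\frac{\omega(\zeta_r)}{Q_r(\zeta_r)}\,\frac{Q(u)}{u-\zeta_r},\qquad \mu=\sum_{l=0}^K\frac{\Theta(u_l)}{\omega'(u_l)}\,\delta_{u_l}.$$

The function $\Theta$ is entire because $Q(\zeta_r)=0$. The points $\zeta_r$ are bounded and stay a constant distance from the real axis. Lemma 2(a) and $N\le K$ give $|\Theta(u_l)|\le C^K$, while (5) gives $|\omega'(u_l)|\ge C^{-K}$. Hence $\|\mu\|\le C^K$.

Multiplying $\Theta$ by $\sigma(f_t)$ replaces $Q$ with $Q_t$. For $r\ne t$, the term $Q_t(u)/(u-\zeta_r)$ is still entire. The only possible pole of $\Theta\sigma(f_t)$ is therefore a simple pole at $\zeta_t$, with residue $-\chi_t\omega(\zeta_t)$. For large $n$, the residue theorem gives

$$\mu(\phi)=\frac1{2\pi\mathrm i}\oint_{|u|=\rho}\frac{\Theta\phi}{\omega}\,du,\qquad \mu\big(\sigma(f_t)\phi\big)-\chi_t\phi(\zeta_t)=\frac1{2\pi\mathrm i}\oint_{|u|=\rho}\frac{\Theta\sigma(f_t)\phi}{\omega}\,du.$$

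On this circle, $|Q|$ and $|Q_t|$ are at most $e^{CN\rho}$. Thus $|\Theta|$ and $|\Theta\sigma(f_t)|$ are at most $C^Ke^{CN\rho}=n^{o(1)}$. Since $|\omega|\ge(\rho/2)^{K+1}$, we obtain (8).

In particular, $\mu(1)$ and $\mu(u)$ are negligible. Subtract the measure on $\{u_0,u_K\}$ with these two moments. Its norm is negligible, so the maximum principle shows that (8) persists. ∎

*Proof of Theorem 2.* Define $\mathcal L(\Psi)=\int\Psi\,dP_1\,dP_2\,d\mu$. Suppose an entire function $\Phi(x,s,u)$ satisfies:

- (i) $u\mapsto\Phi(x,s,u)$ is tame, uniformly over $x,s\in[0,M]$;
- (ii) $s\mapsto\Phi(x,s,\zeta(x,s))$ is tame, uniformly over $x\in[0,M]$.

By Lemma 3, $\mathcal L(\Phi)$ is negligible. The same lemma shows that $\mathcal L(\sigma(f)\Phi)$ differs negligibly from $\int\Phi(x,s,\zeta(x,s))\,d\nu_1d\nu_2$. Taylor approximation in $s$ and Lemma 2(b) then give

$$\mathcal L\big(\sigma(f)\Phi\big)=\kappa\,\nu_1(\Phi^\circ)+\text{negligible},\qquad \Phi^\circ(x)=\Phi\big(x,0,\zeta(x,0)\big).\tag{9}$$

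If $\Phi^\circ$ is also tame, Taylor approximation in $x$ makes $\nu_1(\Phi^\circ)$ negligible.

*The observations.* Fix $\tau$ and a set $A$ of count vectors. Its Poisson probability extends to the entire function

$$\Pi_A(z)=\sum_{k\in A}\prod_{j=1}^3e^{-\tau z_j}\frac{(\tau z_j)^{k_j}}{k_j!},\qquad|\Pi_A(z)|\le e^{2\tau\|z\|_1}.$$

Take $\Phi=\Pi_A(x,y,Tu)$, which satisfies (i). At $u=\zeta(x,s)$, the argument of $\Pi_A$ becomes

$$\Big(x,\ y,\ \frac{\mathrm i\pi-\gamma-w_1x-w_2y}{w_3}\Big).$$

This is affine in $s$ for fixed $x$, and it is affine in $x$ when $s=0$. Thus (ii) holds and $\Phi^\circ$ is tame.

Given the errors and $\tau$, every event in $(X,D)$ has probability

$$\Psi=\Pi_{A_0}+\sigma(f)(\Pi_{A_1}-\Pi_{A_0})$$

for some sets $A_0,A_1$. Hence $\mathcal L(\Psi)$ is negligible, uniformly over events and over $\tau$.

*The contribution.* Since $f$ is affine in $u$, the function $S_i$ depends on the distribution of $E_3$ only through its mean $\bar u$. Each $v_W$ averages $f$ after replacing the coordinates outside $W$ with real values in $[0,M]$. Thus $S_i$ satisfies (i) and (ii).

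Evaluate each $v_W$ at $(x,0,\zeta(x,0))$. If $1\notin W$, then $x$ enters only through the tame function $\zeta(x,0)$. If $\{1,2\}\subseteq W$, then $y=0$. In both situations the result is tame in $x$.

The remaining sets are $\{1\}$ and $\{1,3\}$. Up to tame terms, they give the integral in (6) multiplied by $w_3\bar ue^{\beta_{13}x}$ and by $\mathrm i\pi-\gamma-w_1x$, respectively. Therefore $S_i^\circ-g$ is tame. By (9) and Lemma 2,

$$|\mathcal L(\sigma(f)S_i)|\ge\exp(-CN\log\log N)-n^{-3+o(1)}\ge e^{-K}$$

for large $n$.

*The two models.* The function $\sigma(f)S_i$ is real on real arguments. We can therefore choose $\mu'\in\{\operatorname{Re}\mu,\operatorname{Im}\mu\}$ with

$$\Big|\int\sigma(f)S_i\,dP_1\,dP_2\,d\mu'\Big|\ge e^{-K}/2.$$

Let $P_3$ be uniform on the nodes, and fix $C_1\ge1$ with $\|\mu\|\le C_1^K$. Set

$$P_3^\pm=P_3\pm\frac{\mu'}{2(K+1)C_1^K}.$$

These are probability distributions on $[M_0,M]$ with mean $\bar u$. Both dominate $P_3/2$, so their variances are bounded below.

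Consider the models $P_1\otimes P_2\otimes P_3^\pm$. Given $\tau$, the probability of any event differs between them by at most $|\mathcal L(\Psi)|$. Their observed distributions are thus a negligible distance apart in total variation, which proves the first claim.

Finally, $\Upsilon_i=\mathbb E(\sigma(f)S_i)/\mathbb P(D=1)$. The two numerators are bounded and differ by at least $e^{-CK}=n^{-o(1)}$. The denominators are bounded below and differ negligibly. The contributions therefore differ by at least $e^{-CK}$ after enlarging $C$, which proves the second claim. The chain falls under Case A, so Lemma 2 supplies the remaining support and variance statements. ∎
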